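# Re-Balancing without Duality: An Elementary Proof for Unbalanced Entropic (Gromov) Wasserstein Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

The unbalanced version of GENOT, the neural optimal transport solver of Klein, Uscidda, Theis and Cuturi, rests on a re-balancing theorem: an unbalanced entropic coupling is a balanced entropic coupling of its own marginals. The published proof uses dual potentials, a linearization, and the tightness of a relaxation for conditionally positive definite costs. We give a proof that only splits the logarithm of a product, twice. It treats the linear, quadratic and fused problems together and needs no definiteness or continuity of the costs.

The proof also corrects a constant. For a quadratic coupling of mass $m$, the balanced regularization strength is $2m\varepsilon$, and a two-point example shows that the published value $m\varepsilon$ is false. Finally, we give a short self-contained proof of the companion result on estimating the re-weighting functions.

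## 1 Introduction

**Re-Balancing in Neural Optimal Transport.** Unbalanced optimal transport (OT) lets mass appear and disappear, as it does in a population of cells. A generative model, however, preserves mass. Klein et al. [1] reconcile the two in their main theoretical result, Proposition 3.1. For an unbalanced entropic coupling $\pi^\star$ of mass $m$, computed with regularization strength $\varepsilon$, it makes three claims.

- **C1**: the marginals of $\pi^\star$ have equal mass, and have densities with respect to the input measures.
- **C2**: in the linear case, $\pi^\star$ solves the balanced problem between these marginals, with strength $\varepsilon$.
- **C3**: in the quadratic case, the same holds with strength $m\varepsilon$, if both intra-domain costs, or both their negatives, are conditionally positive definite (CPD).

A companion result [1, Prop. 3.2] says that, in the linear case, a discrete solver estimates the densities of **C1** consistently.

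**Ingredients of the Existing Proofs.** The proof of **C1**–**C3** in [1, App. B.2] imports four results: existence of continuous dual potentials, optimality of couplings with a factorized density, a linearization of the unbalanced quadratic problem, and tightness of a bi-convex relaxation. The last of these requires the CPD hypothesis. The consistency proof also imports a stability theorem for the potentials.

**Contributions.** We use none of these results.

- We prove the re-balancing theorem by observing that, once the marginals are fixed, the unbalanced and balanced objectives differ by a constant (Prop. 3.1). This removes the CPD hypothesis and gives a converse. The complete proof is App. B.1.
- We obtain **C1** and **C2** as published, and **C3** with $2m\varepsilon$ in place of $m\varepsilon$. This change is unavoidable: **C3** as printed is false, even for inner-product costs (Prop. 5.1).
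- We derive consistency by adding two inequalities (Prop. 3.2). The convergence is uniform over the batch and comes with a rate.

## 2 Background

**Notations.** The domains $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$ are compact, and $\mathcal M^+$ denotes finite positive Borel measures. We write $m(\rho)$ for the mass of $\rho$, and $\pi_1,\pi_2$ for the marginals of $\pi\in\mathcal M^+(\mathcal X\times\mathcal Y)$. The set $\Pi(\mu,\nu)$ consists of all $\pi$ with marginals $\mu$ and $\nu$. We use the convention $0\cdot\infty=0$.

Let $H(\rho|\gamma)=\int\log\frac{d\rho}{d\gamma}\,d\rho$ if $\rho\ll\gamma$, and $H(\rho|\gamma)=+\infty$ otherwise. Since $t\log t\ge-1/e$, the negative part of the integrand is $\rho$-integrable. Such integrals therefore lie in $(-\infty,+\infty]$ and can be added freely. Set

$$\mathrm{KL}(\rho|\gamma)=H(\rho|\gamma)-m(\rho)+m(\gamma),\qquad \mathrm{KL}^\otimes(\rho|\gamma)=\mathrm{KL}(\rho\otimes\rho\,|\,\gamma\otimes\gamma).$$

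Both are nonnegative and vanish only when $\rho=\gamma$. The two mass terms are printed with the opposite signs in [1]. This affects none of our conclusions (Remark B.1).

**Linear and Quadratic Entropic OT.** Let $c$ on $\mathcal X\times\mathcal Y$ and $D$ on $(\mathcal X\times\mathcal Y)^2$ be Borel functions bounded from below. For $\varepsilon\ge0$ and $m(\mu)=m(\nu)$, the balanced problems are

$$\min_{\pi\in\Pi(\mu,\nu)}\ \int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu),\tag{LEOT}$$

$$\min_{\pi\in\Pi(\mu,\nu)}\ \int D\,d(\pi\otimes\pi)+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu).\tag{QEOT}$$

The Gromov-Wasserstein (GW) problem is the case $D=|c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y')|^2$. The fused problem of [1, §3.3] is another choice of $D$.

**Unbalanced Extensions.** For $\mu,\nu$ of any masses and $\lambda_1,\lambda_2\in(0,\infty]$, one minimizes over all $\pi\in\mathcal M^+(\mathcal X\times\mathcal Y)$ either

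$$\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu)+\lambda_1\mathrm{KL}(\pi_1|\mu)+\lambda_2\mathrm{KL}(\pi_2|\nu),\tag{ULEOT}$$

or

$$\int D\,d(\pi\otimes\pi)+\varepsilon\,\mathrm{KL}^\otimes(\pi|\mu\otimes\nu)+\lambda_1\mathrm{KL}^\otimes(\pi_1|\mu)+\lambda_2\mathrm{KL}^\otimes(\pi_2|\nu).\tag{UQEOT}$$

All four problems are normalized as in [1]. We put $\tau_i=\lambda_i/(\lambda_i+\varepsilon)$, with $\tau_i=1$ for the hard constraint $\lambda_i=\infty$. A *solution* is a minimizer with finite value. For finite $\lambda_1,\lambda_2$ every minimizer qualifies, because $\pi=0$ has finite value.

## 3 Re-Balancing by a Change of Reference Measure

We state the re-balancing theorem in §3.1 and the estimation result in §3.2. In §3.3 we identify the problems for which $m\varepsilon$ is the correct strength. All proofs are in App. B.

### 3.1 One Statement for the Linear, Quadratic and Fused Problems

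**Proposition 3.1 (Re-balancing for arbitrary costs).** *Let $\pi^\star$ solve (ULEOT) or (UQEOT) between $\mu\in\mathcal M^+(\mathcal X)$ and $\nu\in\mathcal M^+(\mathcal Y)$. Write $\tilde\mu=\pi_1^\star$, $\tilde\nu=\pi^\star_2$ and $m=m(\pi^\star)$. Then $\tilde\mu$ and $\tilde\nu$ both have mass $m$, and $\tilde\mu=\eta\cdot\mu$, $\tilde\nu=\xi\cdot\nu$ for some $\eta:\mathcal X\to\mathbb R^+$ and $\xi:\mathcal Y\to\mathbb R^+$. Moreover:*

1. *(Linear) $\pi^\star$ solves (LEOT) between $\tilde\mu$ and $\tilde\nu$ with strength $\varepsilon$.*
2. *(Quadratic) $\pi^\star$ solves (QEOT) between $\tilde\mu$ and $\tilde\nu$ with strength $\varepsilon'=2m\varepsilon$.*
3. *(Converse) In either case, every solution of this balanced problem solves the unbalanced one.*

**Why Does It Hold?** Compare $\pi^\star$ only with couplings that have the same marginals. The marginal penalties are then constant. Replacing the reference measure $\mu\otimes\nu$ by $\tilde\mu\otimes\tilde\nu$ changes the entropy by another constant. Finally, at fixed mass $m$, the divergence $\mathrm{KL}^\otimes$ equals $2m\,\mathrm{KL}$ plus a constant.

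The argument compares values of the objectives and uses no first-order condition. This is why the non-convexity of the GW problem is no obstacle. Point 3 is useful because (QEOT) may have several solutions, and it shows that a balanced solver may return any of them.

### 3.2 Estimating the Re-Weighting Functions

Consider (ULEOT) with probability measures $\mu,\nu$, a bounded cost $c$, and $\varepsilon>0$. We assume $\tau_1\tau_2<1$, since otherwise both marginals are imposed and the true and estimated re-weightings all equal $1$.

In App. B.2 we construct the unique solution as $h\cdot(\mu\otimes\nu)$, with $h$ defined everywhere and $\log h$ bounded. We take $\eta(x)=\int h(x,y)\,d\nu(y)$ and $\xi(y)=\int h(x,y)\,d\mu(x)$.

Given points $X_1,\dots,X_n\in\mathcal X$ and $Y_1,\dots,Y_n\in\mathcal Y$, let $h_n$ be the corresponding density for their empirical measures $\mu_n,\nu_n$. The discrete coupling is $\mathbf P_{ij}=h_n(X_i,Y_j)/n^2$, with marginal weights $\mathbf a=\mathbf P\mathbf 1_n$ and $\mathbf b=\mathbf P^\top\mathbf 1_n$. We compare the error of the solver,

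$$E_n=\max_i\Big|\log\frac{n\,a_i}{\eta(X_i)}\Big|+\max_j\Big|\log\frac{n\,b_j}{\xi(Y_j)}\Big|,$$

with the errors of Monte Carlo integration of the true density,

$$\delta_1=\max_i\Big|\log\frac{\frac1n\sum_jh(X_i,Y_j)}{\eta(X_i)}\Big|,\qquad \delta_2=\max_j\Big|\log\frac{\frac1n\sum_ih(X_i,Y_j)}{\xi(Y_j)}\Big|.$$

**Proposition 3.2 (Uniform estimation of the re-weightings).** *For every choice of the points, $E_n\le\delta_1+\delta_2$. If $(X_i)$ and $(Y_j)$ are i.i.d. sequences with laws $\mu$ and $\nu$, then:*

1. *(Consistency) If $c$ is continuous, $E_n\to0$ almost surely. In particular, $n\,a_i\to\eta(X_i)$ and $n\,b_i\to\xi(Y_i)$.*
2. *(Rate) If the two sequences are independent, then for $0<t\le\frac12$ and $B=e^{2(\sup c-\inf c)/\varepsilon}$,*
$$\mathbb P(E_n>4t)\le4n\,e^{-2nt^2/B^2}.$$

Point 1 contains [1, Prop. 3.2].

### 3.3 Where the Strength $m\varepsilon$ Applies

By Prop. 3.1, **C3** holds with $m\varepsilon$ if the distortion term of (QEOT), but not that of (UQEOT), is multiplied by $\frac12$. The strength $m\varepsilon$ is also correct for the linearized problem, which is an intermediate step in [1].

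**Corollary 3.3 (Linearization).** *Let $D$ be bounded, with $D(z,z')=D(z',z)$ for all $z,z'\in\mathcal X\times\mathcal Y$. If $\pi^\star$ solves (UQEOT), then it solves (LEOT) between $\tilde\mu$ and $\tilde\nu$, with cost $c^\star(z)=\int D(z,z')\,d\pi^\star(z')$ and strength $m\varepsilon$.*

The first variation of the distortion at $\pi^\star$ is $2c^\star$. The factor $2$ is lost in the last step of the proof in [1], which returns from the linearized problem to (QEOT).

## 4 Related Work and Discussions

**Re-Balancing.** The unregularized linear statement appears in Eyring et al. [2, Prop. 3.1]. In that setting, comparing couplings with equal marginals is a standard argument, written out for instance by Caucheteux et al. [3]. We apply the same comparison to the entropic problems. The material of [1] is also presented in Uscidda's thesis [4, §4.2.2]. Our comparison and correction refer to the text of [1], and we have not checked the proofs in the thesis.

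**Entropy Identities.** Neither identity used in App. B.1 is new. One is the chain rule for relative entropy. The other is the formula for $\mathrm{KL}^\otimes$ of Séjourné, Vialard and Peyré [5], who also note the factor $2$ for probability measures. The closest computation to ours is that of Le et al. [6, §4]. To solve the unbalanced inner-product problem between Gaussians, they separate the mass of a coupling from its shape, and the coefficient $2\varepsilon$ appears in their shape functional. What we add is that these identities alone give the whole re-balancing theorem, for arbitrary costs.

**Stability and Sample Complexity.** The contraction property of unbalanced Sinkhorn iterations is due to Chizat et al. [7]; see also [8, Prop. 11.12]. Our check that the fixed point is optimal is a Pythagorean identity in the manner of Csiszár [9]. Séjourné et al. [10] prove the stability theorem on which [1] relies. Inserting the population scalings into the empirical problem and then applying concentration is an idea used for balanced problems by Landa [11] and by Rigollet and Stromme [12]. Andrade, Peyré and Poon [13] obtain finite-sample bounds for unbalanced couplings through strong convexity of a translation-invariant dual. They assume Lipschitz costs and allow far more general marginal divergences than we do.

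## 5 A Two-Point Example

We test the constant on an instance that can be solved by hand. Let $\mathcal X=\mathcal Y=\{-1,1\}$ with uniform probability measures $\mu,\nu$, and let $\lambda_1,\lambda_2\in(0,\infty)$. Take the GW distortion with $c_{\mathcal X}(x,x')=xx'$ and $c_{\mathcal Y}(y,y')=yy'$. These kernels are positive semidefinite, so the hypothesis of **C3** holds.

**Proposition 5.1 (The factor 2 is necessary).** *In this instance:*

1. *For $\varepsilon=2$, (UQEOT) has a unique solution. It equals $m\,\mu\otimes\nu$ for some $m>0$, and it does not solve (QEOT) between its marginals with strength $m\varepsilon$.*
2. *For $0<\varepsilon<2$, (UQEOT) has solutions, all of positive mass. A solution of mass $m$ solves (QEOT) between its marginals with strength $\varepsilon'$ only if $\varepsilon'=2m\varepsilon$.*

**Conclusion.** Re-balancing follows from the form of the entropy terms and does not depend on the geometry of the costs. It therefore also applies to the geodesic and fused costs used with U-GENOT. The training algorithm of [1] calls an unbalanced solver directly and never uses $\varepsilon'$, so the corrected constant leaves it unchanged.

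# Appendix

## A Limitations

- Like [1, Prop. 3.1], our Prop. 3.1 concerns global minimizers. A numerical GW solver may return only a stationary point.
- Like [1, Prop. 3.2], our Prop. 3.2 covers only the linear problem. The constant in its rate is exponential in $1/\varepsilon$.

## B Propositions and Proofs

### B.1 Proof of Proposition 3.1

**Step 1: Tensor squares.** For all finite positive measures $\rho,\gamma$,

$$H(\rho\otimes\rho\,|\,\gamma\otimes\gamma)=2\,m(\rho)\,H(\rho|\gamma).\tag{1}$$

If $\rho=r\cdot\gamma$, this follows by integrating $\log\big(r(z)r(z')\big)=\log r(z)+\log r(z')$ against $\rho\otimes\rho$. Otherwise some set $A$ has $\gamma(A)=0<\rho(A)$. The right side is then infinite, and so is the left side because of $A\times A$.

**Step 2: The marginals.** Both marginals of $\pi^\star$ have mass $m$. If $m=0$, take $\eta=\xi=0$. All claims then hold because $\Pi(0,0)=\{0\}$.

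Let $m>0$. The objective is finite at $\pi^\star$ and $\lambda_1,\lambda_2>0$, so both marginal divergences are finite. Hence $H(\tilde\mu|\mu)$ and $H(\tilde\nu|\nu)$ are finite, using (1) in the quadratic case. In particular, the densities $\eta=d\tilde\mu/d\mu$ and $\xi=d\tilde\nu/d\nu$ exist.

**Step 3: Change of reference measure.** Any $\pi\in\Pi(\tilde\mu,\tilde\nu)$ is concentrated on $\{\eta>0\}\times\{\xi>0\}$, where $\mu\otimes\nu$ and $\tilde\mu\otimes\tilde\nu$ have the same null sets. So $\pi$ has a density with respect to both measures or to neither. In the first case, $\pi$-almost everywhere,

$$\log\frac{d\pi}{d(\mu\otimes\nu)}(x,y)=\log\frac{d\pi}{d(\tilde\mu\otimes\tilde\nu)}(x,y)+\log\eta(x)+\log\xi(y).$$

Integrating against $\pi$ gives

$$H(\pi|\mu\otimes\nu)=H(\pi|\tilde\mu\otimes\tilde\nu)+H(\tilde\mu|\mu)+H(\tilde\nu|\nu).\tag{2}$$

In the second case, (2) holds with both sides infinite.

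On $\Pi(\tilde\mu,\tilde\nu)$, the last two terms of (2), all masses, and both marginal penalties are finite constants. By (1) and (2), the objectives of (ULEOT) and (UQEOT) on this set are, up to finite additive constants,

$$\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi|\tilde\mu\otimes\tilde\nu)\qquad\text{and}\qquad\int D\,d(\pi\otimes\pi)+2m\varepsilon\,\mathrm{KL}(\pi|\tilde\mu\otimes\tilde\nu).$$

The global minimizer $\pi^\star$ belongs to this set, which proves points 1 and 2. Any other minimizer on this set has the same unbalanced value as $\pi^\star$, which proves point 3. $\square$

### B.2 Proof of Proposition 3.2

**Step 1: Construction of the solution.** For bounded Borel functions $u$ on $\mathcal X$ and $v$ on $\mathcal Y$, put

$$L_\nu v(x)=\log\int e^{v(y)-c(x,y)/\varepsilon}\,d\nu(y),\qquad L_\mu u(y)=\log\int e^{u(x)-c(x,y)/\varepsilon}\,d\mu(x).$$

These maps preserve order and commute with adding constants, so they are $1$-Lipschitz for the supremum norm. Thus $u\mapsto-\tau_1L_\nu(-\tau_2L_\mu u)$ is a contraction with ratio $\tau_1\tau_2<1$. Banach's fixed point theorem gives bounded $u,v$ with

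$$u=-\tau_1L_\nu v,\qquad v=-\tau_2L_\mu u.\tag{3}$$

Define $h(x,y)=e^{u(x)+v(y)-c(x,y)/\varepsilon}$ and $\pi^\star=h\cdot(\mu\otimes\nu)$. By (3), the marginal densities of $\pi^\star$ satisfy

$$\log\eta=u+L_\nu v=-\frac{\varepsilon}{\lambda_1}u,\qquad\log\xi=v+L_\mu u=-\frac{\varepsilon}{\lambda_2}v.\tag{4}$$

For bounded $w$, the definition of $\mathrm{KL}$ gives

$$\mathrm{KL}(\rho|\gamma)=\mathrm{KL}(\rho|e^w\gamma)+\int w\,d\rho+m(\gamma)-m(e^w\gamma).$$

Apply this to the three divergences in (ULEOT), with $w=\log h$, $\log\eta$ and $\log\xi$. The terms linear in $\pi$ cancel, since (4) gives $c+\varepsilon\log h+\lambda_1\log\eta+\lambda_2\log\xi=0$. The objective is therefore a constant plus

$$\varepsilon\,\mathrm{KL}(\pi|\pi^\star)+\lambda_1\mathrm{KL}(\pi_1|\pi_1^\star)+\lambda_2\mathrm{KL}(\pi_2|\pi_2^\star).$$

This remains true if $\lambda_1=\infty$. In that case $\eta=1$, and the uncancelled term $\varepsilon\int u\,d\pi_1$ is constant under the constraint $\pi_1=\mu$. The case $\lambda_2=\infty$ is symmetric. Hence $\pi^\star$ is the unique solution.

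**Step 2: The error bound.** Apply Step 1 to $\mu_n,\nu_n$ to get $u_n,v_n$, and put

$$U=\max_i|u_n(X_i)-u(X_i)|,\qquad V=\max_j|v_n(Y_j)-v(Y_j)|.$$

The marginal densities of the empirical solution take the values $n\,a_i$ and $n\,b_j$. So (4) gives $E_n=\frac\varepsilon{\lambda_1}U+\frac\varepsilon{\lambda_2}V$. At each point $X_i$, equation (3) gives

$$\frac{|u_n-u|}{\tau_1}\le|L_{\nu_n}v_n-L_{\nu_n}v|+|L_{\nu_n}v-L_\nu v|\le V+\delta_1.$$

Here the first term is at most $V$ because $L_{\nu_n}$ only uses values at the $Y_j$. The second is the quantity maximized in $\delta_1$, where the factor $e^{u(X_i)}$ cancels in the ratio. Together with the symmetric bound, this yields

$$\Big(1+\frac{\varepsilon}{\lambda_1}\Big)U\le V+\delta_1,\qquad\Big(1+\frac{\varepsilon}{\lambda_2}\Big)V\le U+\delta_2.$$

Adding the two inequalities and cancelling $U+V$ gives $E_n\le\delta_1+\delta_2$.

**Step 3: Consistency.** If $c$ is continuous, then so are $u$, $v$ and $h$, by (3) and dominated convergence. Since $h$ is uniformly continuous on the compact set $\mathcal X\times\mathcal Y$, the functions $x\mapsto\frac1n\sum_jh(x,Y_j)$ are equicontinuous. By the strong law of large numbers, almost surely they converge to $\eta$ on a countable dense subset of $\mathcal X$, and hence uniformly. As $\inf\eta>0$, we get $\delta_1\to0$. Likewise $\delta_2\to0$.

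**Step 4: Rate.** By (3), the oscillation of $v$ is at most $(\sup c-\inf c)/\varepsilon$. Hence $h(x,y)\le B\,h(x,y')$ for all $x,y,y'$, and so $h(x,y)\le B\,\eta(x)$.

Given $X_i$, the $n$ variables $h(X_i,Y_j)/\eta(X_i)$ are thus independent, lie in $[0,B]$ and have mean $1$. By Hoeffding's inequality, their average is farther than $t$ from $1$ with probability at most $2e^{-2nt^2/B^2}$. The same bound holds for the averages in $\delta_2$. If all $2n$ averages lie in $[1-t,1+t]$, then $\delta_1,\delta_2\le2t$, because $t\le\frac12$. A union bound concludes the proof. $\square$

### B.3 Proof of Corollary 3.3

Write $K(\pi)=m\varepsilon\,\mathrm{KL}(\pi|\tilde\mu\otimes\tilde\nu)$. Let $\pi\in\Pi(\tilde\mu,\tilde\nu)$ have $K(\pi)<\infty$, and put $\sigma=\pi-\pi^\star$. For $0<t\le1$, compare $\pi^\star$ with $\pi^\star+t\sigma$ in point 2 of Prop. 3.1. Since $D$ is symmetric and $K$ is convex,

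$$0\le2t\int c^\star d\sigma+t^2\int D\,d(\sigma\otimes\sigma)+2t\,\big(K(\pi)-K(\pi^\star)\big).$$

Dividing by $2t$ and letting $t\to0$ gives $\int c^\star d\pi^\star+K(\pi^\star)\le\int c^\star d\pi+K(\pi)$. $\square$

### B.4 Proof of Proposition 5.1

For $s\in[-1,1]$, let $P_s=(1+sxy)\cdot(\mu\otimes\nu)$. These are all the couplings of $\mu$ and $\nu$. Put

$$\varphi(s)=\mathrm{KL}(P_s|\mu\otimes\nu)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s),\qquad g_\kappa(s)=2-2s^2+\kappa\,\varphi(s).$$

Then $\varphi(0)=0$ and $\varphi'=\operatorname{artanh}$, so $\varphi(s)>s^2/2$ for $s\ne0$. Since $D=2-2\,xy\,x'y'$, a probability measure $P$ with $\int xy\,dP=s$ has distortion $2-2s^2$.

**Step 1: The unbalanced problem.** As in [6], write $\pi=mP$ with $P$ a probability measure. Let $s=\int xy\,dP$, $\Lambda=\varepsilon+\lambda_1+\lambda_2$ and $\psi(t)=t\log t-t+1$. By (1), the objective of (UQEOT) is $m^2G(P)+\Lambda\psi(m^2)$, where

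$$G(P)=2-2s^2+2\varepsilon\,\mathrm{KL}(P|\mu\otimes\nu)+2\lambda_1\mathrm{KL}(P_1|\mu)+2\lambda_2\mathrm{KL}(P_2|\nu)$$

and $P_1,P_2$ here denote the marginals of $P$. For fixed $P$, the unique optimal mass satisfies $m^2=e^{-G(P)/\Lambda}>0$. The resulting value $\Lambda(1-e^{-G(P)/\Lambda})$ is strictly increasing in $G(P)$, so it remains to minimize $G$.

Averaging $P$ with its image under $(x,y)\mapsto(-x,-y)$ produces $P_s$. This preserves $s$ and makes both marginal penalties zero. By strict convexity, it also strictly lowers $\mathrm{KL}(P|\mu\otimes\nu)$ unless $P=P_s$. The solutions of (UQEOT) are therefore the measures $mP_s$, where $s$ minimizes the continuous function $g_{2\varepsilon}$ on $[-1,1]$ and $m$ is the corresponding optimal mass.

**Step 2: The balanced problem.** The couplings of $m\mu$ and $m\nu$ are the measures $mP_s$. On them, the objective of (QEOT) with strength $\varepsilon'$ equals $m^2g_{\varepsilon'/m}(s)$ plus a constant.

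**Step 3: Comparison.** Let $\varepsilon=2$. Since $\varphi(s)>s^2/2$ for $s\neq0$, the only minimizer of $g_4$ is $s=0$. The strength $\varepsilon'=m\varepsilon$ corresponds to $g_2$, and

$$g_2(1)=2\log2<2=g_2(0).$$

This proves point 1.

Let $0<\varepsilon<2$. The function $g_{2\varepsilon}$ is even, $g_{2\varepsilon}''(0)=2\varepsilon-4<0$, and $g'_{2\varepsilon}(s)\to+\infty$ as $s\to1$. Every minimizer therefore satisfies $0<|s|<1$ and $4s=2\varepsilon\operatorname{artanh}s$. If it also minimizes $g_{\varepsilon'/m}$, then $4s=(\varepsilon'/m)\operatorname{artanh}s$. Hence $\varepsilon'=2m\varepsilon$, which proves point 2. $\square$

**Remark B.1 (The sign convention).** We regard the formula $H(\rho|\gamma)+m(\rho)-m(\gamma)$ printed for $\mathrm{KL}$ in [1] as a misprint. Our results also hold if it is read literally, with $\lambda_i=\infty$ still meaning a hard constraint.

- Apps. B.1 and B.3 compare only measures of equal mass, so they are unchanged.
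- In (ULEOT), the change amounts to adding a constant to $c$, so Prop. 3.2 still applies.
- In App. B.4, $\psi(t)$ becomes $t\log t+t-1$. The optimal mass then satisfies $m^2=e^{-2-G(P)/\Lambda}$, and the value $-\Lambda(1+m^2)$ is still strictly increasing in $G(P)$. The counterexample stands.
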